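\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\def\opt{\mathsf{OPT}}
\def\cJ{\mathcal{J}}

\begin{document}
\title{A Short Proof of Constant Competitiveness for Scheduling Multi-Phase Parallelizable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online problem of minimizing the total flow time on divisible servers is revisited, for jobs that alternate between elastic and in-elastic phases. A job that holds $k$ servers, for any real $k\ge 0$, runs at speed $k^{1/\alpha}$ with $\alpha>1$, and in an in-elastic phase this speed is capped at $1$. Using a potential function, Vaze showed that the algorithm \textsc{Fractional-LCFS}, with suitably small parameters $\theta$ and $\beta$, has a competitive ratio bounded in terms of $\alpha$ alone. A short direct proof is given, in which the time that each job spends in service is bounded separately, and the bounds are added using H\"older's inequality. The proof applies to all $0<\theta<\beta<1$. For $\alpha=2$, it lowers the bound from $636$ to $166$ with the original parameters, and gives $24$ with other parameters.
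\end{abstract}

\section{Introduction}
A scheduler for parallelizable jobs must decide at each instant how to divide $N$ servers among the jobs present, and a standard objective is the sum of the response times, or flow time. The benefit that a job draws from extra servers can change as it runs. In an {\it elastic} phase, $k$ servers give it speed $k^{1/\alpha}$, where $\alpha>1$, while in an {\it in-elastic} phase its speed cannot exceed $1$.

Vaze \cite{vaze2022} studied this problem in the continuous allocation model, where $k$ is any non-negative real number and the power law also holds for $k<1$. Arrival times, numbers of phases and phase sizes are arbitrary. The main theorem there \cite[Theorem 1]{vaze2022} is that, with suitable parameters, the flow time of an online algorithm called \textsc{Fractional-LCFS} exceeds that of the optimal offline algorithm $\opt$ by at most a factor depending only on $\alpha$. In this paper, we give a simpler proof of that theorem, for the same algorithm and model.

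\subsection{Prior Work}
\subsubsection{Single Phase}
For purely elastic jobs that are all present at time $0$, an optimal policy is known \cite{hesrpt}. For online arrivals, Vaze and Nair \cite{vazenair} obtained a constant competitive ratio by sharing the servers among a fraction of the most recent jobs. Their potential function weights the lag of each job behind $\opt$ by a power of its rank in the order of arrival. Related potential functions appear in \cite{chan2009, gupta2012}.

Dual fitting \cite{agk, selfish, ggks} is the usual alternative to potential functions. Closest to our argument is the monotone price framework of J\"ager, Lindermayr and Zondervan \cite{jlz}, for scheduling with a fixed region of feasible rates. There, each job pays for its service. The payment up to a given time is bounded by the time elapsed, and the later payment by the size of the job times its current price. These two bounds also occur in the dual fitting analysis of Garg, Gupta, Kumar and Singla \cite{ggks}. The criterion of \cite{jlz} yields constant competitive ratios under speed augmentation.

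\subsubsection{Multiple Phases}
For phases with arbitrary sub-linear, non-decreasing speedup curves, Edmonds \cite{edmonds2000} showed that equal sharing is constant competitive with speed $2+\epsilon$. Edmonds and Pruhs \cite{laps} reduced the speed to $1+\epsilon$ with Latest Arrival Processor Sharing, which serves only a fraction of the most recent jobs. For elastic and in-elastic phases, Berg et al.\ \cite{berg2021} studied a stochastic model with exponentially distributed sizes.

\textsc{Fractional-LCFS} is a phase-aware version of the rule of \cite{laps}, and needs no augmentation in the model of \cite{vaze2022}. To our knowledge, the only earlier proof of this fact is the original one. It adds a second potential function to the rank-based one, checks the jumps at arrivals and departures, and bounds the drifts caused by $\opt$ and by the algorithm. It then verifies a differential inequality in five cases, using three auxiliary constants.

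\subsection{Our contributions}
We compare the two flow times directly, with no potential function. The proof has three steps.
\begin{itemize}
\item The flow time accrued while the algorithm gives priority to in-elastic jobs is bounded by a multiple of the total in-elastic work, which is at most the flow time of $\opt$.
\item At all other times, a constant fraction of the jobs is in service, so it is enough to bound the time each job spends in service. A job is served only if most jobs in the system are older than it. These have been present since it arrived, and this gives a lower bound on its speed.
\item H\"older's inequality adds up the resulting bounds, and the sum is sub-linear in the flow time of the algorithm.
\end{itemize}

The first step is the standard treatment of sequential work \cite{edmonds2000, laps}, and corresponds to the second potential function of \cite{vaze2022}. The second step is a variant of the two-part payment bound of \cite{ggks, jlz}, and rests on the property of the arrival order that underlies the ranks of \cite{laps, vazenair, vaze2022}. Our contribution is to combine these with the third step, where H\"older's inequality is applied over the lifetimes of the jobs under $\opt$. That step takes the place of speed augmentation, and of the case analysis in \cite{vaze2022}. No result from these papers is assumed.

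The outcome, Theorem \ref{thm:main}, contains the main theorem of \cite{vaze2022} together with its explicit bound, and holds for every $\alpha>1$ and all parameters $0<\theta<\beta<1$.

\section{System Model}\label{sec:model}
We use the model of \cite{vaze2022}. There are $N$ unit speed servers, which form one divisible resource, and a finite non-empty set $\cJ$ of jobs. Job $j$ arrives at time $a_j$, and consists of finitely many elastic and in-elastic phases, to be processed in order, of total size $w_j>0$.

Let $P(k)=k^{1/\alpha}$ for real $k\ge0$, where $\alpha>1$. With $k$ servers, a job runs at speed $P(k)$ in an elastic phase, and at speed $\min\{P(k),1\}$ in an in-elastic phase. Thus, the speeds $s_j(t)\ge 0$ are feasible if
\begin{equation}\label{eq:feasible}
\sum_{j\in\cJ} s_j(t)^\alpha\le N, \quad \text{and} \quad s_j(t)\le 1 \ \text{whenever job $j$ is in-elastic}.
\end{equation}
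Job $j$ departs at the first time $d_j$ with $\int_{a_j}^{d_j}s_j(t)dt=w_j$. It is {\it outstanding} during $[a_j,d_j)$, and has speed $0$ at other times. With $n(t)$ denoting the number of outstanding jobs, the problem is
\begin{equation}\label{eq:flowtime}
\min F=\sum_{j\in\cJ}(d_j-a_j)=\int n(t)dt \quad \text{s.t.} \ \eqref{eq:feasible}.
\end{equation}

\section{Metric}
An online algorithm learns of a job only on its arrival, whereas $\opt$ knows the whole input $\sigma$. We reserve $s_j(t), d_j, n(t)$ and $F$ for the online algorithm, and write $s_j^o(t), d_j^o$ and $F_o$ for the speeds, departure times and flow time of $\opt$. The competitive ratio is
$$\mu=\sup_\sigma \frac{F}{F_o}.$$
The only properties of $\opt$ that we use are that it satisfies \eqref{eq:feasible} and completes every job.

\section{Algorithm \textsc{Fractional-LCFS}}\label{sec:algo}
We recall the algorithm from \cite{vaze2022}, with its rounding made explicit. Fix $0<\theta<\beta<1$. At a time $t$ with $n(t)>0$, let $n_e(t)$ and $n_\iota(t)$ be the numbers of elastic and in-elastic outstanding jobs, and let $m(t)=\lceil\beta n(t)\rceil$. The {\bf window} consists of the $m(t)$ outstanding jobs that arrived last, with ties broken arbitrarily.

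{\bf Scheduling and speed selection:}

Case I, $N\le m(t)$: Every job in the window runs at speed $P(N/m(t))$.

Case IIa, $N>m(t)$ and $n_\iota(t)\ge\theta n(t)$: Any $\min\{n_\iota(t),N\}$ in-elastic jobs run at speed $1$. The servers left over are shared equally by the $\lceil\beta n_e(t)\rceil$ elastic jobs that arrived last.

Case IIb, $N>m(t)$ and $n_\iota(t)<\theta n(t)$: Every elastic job in the window runs at speed $P(N/m(t))$.

All other jobs wait. These speeds satisfy \eqref{eq:feasible}. In each case, some job runs at speed at least $\min\{1,P(N/|\cJ|)\}$, so every job departs and $F$ is finite.

We prove the following guarantee in Appendix \ref{app:theorem}.

\begin{theorem}\label{thm:main}
Let $\alpha>1$ and $0<\theta<\beta<1$. For any number of servers $N$, the competitive ratio of \textsc{Fractional-LCFS} for Problem \eqref{eq:flowtime} satisfies
\begin{equation}\label{eq:bound}
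\mu\le\frac{\alpha}{\alpha-1}\left(\frac1\theta+\frac1{\beta-\theta}\right)+\left(\frac{\beta}{(1-\beta)(\beta-\theta)^\alpha}\right)^{\frac1{\alpha-1}}.
\end{equation}
For $\alpha=2$, the right-hand side is less than $166$ when $\beta=\frac16,\theta=\frac1{72}$, and equals $24$ when $\beta=\frac23,\theta=\frac16$. Moreover, $\mu\le\frac1\gamma+c_2$ whenever $\gamma>0$, $c_1$ and $c_2$ satisfy
\begin{equation}\label{eq:conditions}
D:=\frac{(1-\beta)(\beta-\theta-\gamma)}{P(\beta)}-\gamma^{1-1/\alpha}>0,\qquad c_1\ge\frac1D,\qquad c_2\ge\frac{1+c_1\gamma^{1-1/\alpha}}{\theta}.
\end{equation}
\end{theorem}

\begin{remark}
For any fixed $\beta$ and $\theta$, the bound \eqref{eq:bound} depends only on $\alpha$. The last assertion is included to recover the exact expression in \cite[Theorem 1]{vaze2022}, which is the larger quantity $\frac{1+c_1}{\gamma}+c_2$ under the conditions \eqref{eq:conditions}. That expression gives $636$ for $\alpha=2$, $\beta=\frac16$ and $\theta=\gamma=\frac1{72}$. The constants $\gamma,c_1,c_2$ play no part in our analysis of the schedule.
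\end{remark}

\begin{remark}
The assumption $\alpha>1$ cannot be dropped. For $\alpha=1$ and purely elastic jobs, the problem reduces to single server scheduling, where no deterministic algorithm that ignores job sizes is constant competitive \cite{mpt}.
\end{remark}

{\it Discussion:}
To see why no extra speed is needed, ignore constant factors and Case IIa, and suppose that the algorithm keeps about $n$ jobs in the system while $\opt$ keeps about $n_o\ll n$. The algorithm then works at total speed of order $N^{1/\alpha}n^{1-1/\alpha}$, while $\opt$ works at total speed at most $N^{1/\alpha}n_o^{1-1/\alpha}$. Both have the same work to do, so this cannot last. The difficulty is that $n(t)$ varies, and a job might be served slowly at a time when the system is far more crowded than it was when $\opt$ served that job. The window rules this out: a job is served only while $n(t)$ is at most $\frac1{1-\beta}$ times every earlier value of $n$ in its lifetime.

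\section{Conclusions}
We gave a direct proof that \textsc{Fractional-LCFS} is constant competitive in the continuous allocation model of \cite{vaze2022}, for every $\alpha>1$ and all fixed $0<\theta<\beta<1$. The proof never compares the remaining work or the queue lengths of the two schedules. It also shows that the parameters need not be tuned to $\alpha$ for the ratio to be bounded. We make no claim that the constants are tight, and our bound does not cover $\beta=1$, the choice that performed best in the simulations of \cite{vaze2022}.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
Fix an input, and let $\lambda=\frac{\beta}{1-\beta}$. Let $T$ be the set of times at which the algorithm is in Case IIa, and $U$ the set of times at which it is in Case I or IIb, so that $F=\int_T n(t)dt+\int_U n(t)dt$.

\begin{lemma}\label{lem:inelastic}
$\theta\int_T n(t)dt\le F_o$.
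\end{lemma}

At each $t\in U$, we {\bf charge} every running job at rate
$$x(t)=\frac{\beta n(t)}{m(t)}\le1,$$
and we let $C_j$ be the total charge to job $j$. (But for the rounding in $m(t)$, the rate would be $1$, and $C_j$ would be the time that $j$ spends in service during $U$.) In both Case I and Case IIb, at least $m(t)-\theta n(t)$ jobs run. Their total rate of charge is at least $(m(t)-\theta n(t))x(t)\ge(\beta-\theta)n(t)$, and hence
\begin{equation}\label{eq:cover}
(\beta-\theta)\int_U n(t)dt\le\sum_{j}C_j.
\end{equation}

\begin{lemma}\label{lem:job}
For every job $j$,
$$C_j\le(d_j^o-a_j)+\int_{a_j}^{d_j^o}P\left(\frac{\lambda n(t)}{N}\right)s_j^o(t)dt.$$
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. Summing Lemma \ref{lem:job} over the jobs,
\begin{align*}
\sum_j C_j
&\stackrel{(a)}\le F_o+\left(\sum_j\int_{a_j}^{d_j^o}\frac{\lambda n(t)}{N}s_j^o(t)^\alpha dt\right)^{1/\alpha}\left(\sum_j\int_{a_j}^{d_j^o}1\,dt\right)^{1-1/\alpha}\\
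&\stackrel{(b)}\le F_o+(\lambda F)^{1/\alpha}F_o^{1-1/\alpha},
\end{align*}
where $(a)$ is H\"older's inequality, applied to the sum and the integral together, and $(b)$ uses $\sum_j s_j^o(t)^\alpha\le N$. Combining this with \eqref{eq:cover} and Lemma \ref{lem:inelastic}, the finite ratio $R=F/F_o$ satisfies
\begin{equation}\label{eq:master}
R\le\frac1\theta+\frac{1+(\lambda R)^{1/\alpha}}{\beta-\theta}.
\end{equation}
Since $\alpha>1$, this bounds $R$ in terms of $\alpha,\beta$ and $\theta$ alone. It remains to read off the two stated expressions.

For \eqref{eq:bound}, let $b=\lambda^{1/\alpha}/(\beta-\theta)$. The weighted AM-GM inequality gives $bR^{1/\alpha}\le\frac{1}{\alpha}R+\left(1-\frac1\alpha\right)b^{\alpha/(\alpha-1)}$. Substituting in \eqref{eq:master} and solving for $R$ proves \eqref{eq:bound}. The two values for $\alpha=2$ are $2\left(72+\frac{72}{11}\right)+\frac15\left(\frac{72}{11}\right)^2<166$ and $2(6+2)+8=24$.

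For the last assertion, assume \eqref{eq:conditions} and let $X=R-\frac1\theta$. If $X\le\frac1\gamma$, we are done, since $c_2\ge\frac1\theta$. Otherwise $1<\gamma X<\gamma R$, so $R^{1/\alpha}\le\gamma^{1-1/\alpha}R$, and \eqref{eq:master} gives
$$\lambda^{-1/\alpha}(\beta-\theta-\gamma)X\le\gamma^{1-1/\alpha}\left(X+\frac1\theta\right).$$
Here $\lambda^{-1/\alpha}\ge(1-\beta)/P(\beta)$, and $\beta-\theta-\gamma>0$ because $D>0$. Thus $DX\le\gamma^{1-1/\alpha}/\theta$, and $R\le(1+c_1\gamma^{1-1/\alpha})/\theta\le c_2$. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:inelastic} and \ref{lem:job}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:inelastic}]
At $t\in T$, we have $n_\iota(t)\ge\theta n(t)$ and $N>m(t)\ge\theta n(t)$. So the algorithm completes in-elastic work at rate $\min\{n_\iota(t),N\}\ge\theta n(t)$, and $\theta\int_T n(t)dt$ is at most the total size of all in-elastic phases. This total is at most $F_o$, since under $\opt$ a job needs at least one unit of time for each unit of its in-elastic work.
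\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:job}]
Since $x(t)\le1$, job $j$ is charged at most $d_j^o-a_j$ before time $d_j^o$. To bound the later charges, let $\nu$ be the minimum of $n(\cdot)$ over $[a_j,d_j^o)$.

Suppose that $j$ is charged at a time $t\ge d_j^o$. Then $j$ is in the window, so the $n(t)-m(t)$ outstanding jobs outside the window arrived no later than $j$. These jobs, and $j$ itself, were outstanding with the algorithm throughout $[a_j,t]$. Therefore
$$\nu\ge n(t)-m(t)+1\ge(1-\beta)n(t),$$
that is, $\beta n(t)\le\lambda\nu$. Consequently,
$$x(t)\stackrel{(a)}\le P(x(t))\stackrel{(b)}=P\left(\frac{\beta n(t)}{N}\right)s_j(t)\le P\left(\frac{\lambda\nu}{N}\right)s_j(t),$$
where $(a)$ holds since $x(t)\le1$, and $(b)$ since $s_j(t)=P(N/m(t))$. The algorithm and $\opt$ each do exactly $w_j$ units of work on job $j$. Hence the charge to $j$ from time $d_j^o$ onwards is at most
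\[
P\left(\frac{\lambda\nu}{N}\right)w_j=\int_{a_j}^{d_j^o}P\left(\frac{\lambda\nu}{N}\right)s_j^o(t)dt\le\int_{a_j}^{d_j^o}P\left(\frac{\lambda n(t)}{N}\right)s_j^o(t)dt. \qedhere
\]
\end{proof}

\end{document}
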